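# Gapless Spectral Problems under Orthogonality Constraints at Nearly Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infeasible methods such as the landing algorithm replace retractions by matrix products, but still spend $O(np^2)$ operations per iteration on the constraint $X^\top X=I_p$. We show that this cost can be removed for principal component analysis, even when the spectral gap is as small as the typical eigenvalue spacing. For a symmetric matrix $A$ with $\|A\|_2\le1$, we compute a global minimizer to high accuracy with $\widetilde O(\Gamma_p)$ matrix-vector products and $\widetilde O(n\Gamma_p)$ other operations, where $\Gamma_p=\sum_{i\le p}(\lambda_i-\lambda_{p+1})^{-1}$. With no assumption on the spectrum, we obtain $p$ principal directions with backward error $\varepsilon$ from $\widetilde O(p/\varepsilon)$ products. Every symmetric matrix with $O(n)$ nonzero entries can be block-diagonalized to high accuracy at a random spectral cut in $\widetilde O(n^2)$ bit operations, and diagonalized with backward error $\varepsilon$ in $\widetilde O(n^2/\varepsilon)$. The algorithms use logarithmic precision and no fast matrix multiplication.

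## 1. Introduction

Given a symmetric $A\in\mathbb R^{n\times n}$ with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_n\ge-1$, we study

$$
\min_X\ f(X)=-\tfrac12\operatorname{tr}(X^\top AX)\quad\text{s.t.}\quad X\in\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}: X^\top X=I_p\}.\tag{1}
$$

This is principal component analysis (PCA), and it is also the inner problem of electronic structure calculations. Often $A$ is sparse or structured, so that a product $Av$ has a cost $t_A$ close to $n$. A gradient then costs about $np$ operations, while a retraction costs $np^2$.

This imbalance motivates the landing method of Ablin and Peyré (2022) and Ablin, Vary, Gao and Absil (2024). The cost analysis in the latter paper finds that a landing step improves the constant in front of $np^2$, but not the order. We ask whether the $np^2$ term is needed at all.

The question is hardest when $p$ is proportional to $n$. Then orthogonalization is cubic. Moreover, $n$ eigenvalues share an interval of length 2, so the gap $\lambda_p-\lambda_{p+1}$ is typically $O(1/n)$. Even a bound of the form $np/\text{gap}$ would still be cubic. We prove that (1) can be solved to high accuracy in time

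$$
\widetilde O\big((t_A+n)\,\Gamma_p\big),\qquad \Gamma_p=\sum_{i=1}^p\frac1{\lambda_i-\lambda_{p+1}}.\tag{2}
$$

Each eigenvalue pays only for its own distance to the cut. For every $A$, if $p$ counts the eigenvalues above a uniformly random threshold, then $\Gamma_p=O(n\log n)$ with probability at least $0.96$.

After a review of earlier work, we proceed as follows.

- Section 2 constructs an implicit basis of the target subspace. Its components that are expensive to apply have proportionally small norm.
- Sections 3.1 and 3.2 use this basis to land on the orthogonality constraints one column at a time, by a stochastic infeasible iteration.
- Section 3.3 proves (2) and a gap-free bound for PCA. Section 3.4 treats spectral splitting and diagonalization.

All proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $W^+$ for the pseudoinverse. For an interval $\mathcal I$, the subspace $\mathcal U(\mathcal I)$ is spanned by the eigenvectors of $A$ with eigenvalue in $\mathcal I$. The accuracy is $\delta\in(0,1/10]$. A matrix $X$ is a *$\delta$-frame in $\mathcal U$* if $\|X-Q\|\le\delta$ for some $Q$ whose columns are orthonormal and lie in $\mathcal U$. The notation $\widetilde O$ hides powers of the logarithms of $n$, $1/\delta$ and the displayed parameters.

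**Model.** The matrix $A$ is accessed only through *products* $v\mapsto Av$, each returned with error at most $u\|v\|$. Other *operations* are arithmetic operations with unit roundoff $u$. All results hold with $\log(1/u)$ logarithmic in the parameters, so operation counts are also bit complexities.

### 1.1 Prior Work on the Cost of Orthogonality

#### 1.1.1 Riemannian and Krylov methods

Riemannian methods (Absil et al., 2008) and block Krylov methods (Musco and Musco, 2015) orthogonalize dense matrices with at least $p$ columns. Random submanifold steps (Han et al., 2025) are cheaper, but the proved total complexity does not improve. Sketched orthogonalization (Balabanov and Grigori, 2022; Nakatsukasa and Tropp, 2024; Gubler et al., 2026) saves much of the work, but still combines dense vectors to form the output.

In exact arithmetic, the Lanczos recurrence produces orthogonal vectors at linear cost. Rounding destroys this property (Paige, 1980), which is why the precision matters in our model.

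#### 1.1.2 Filters and dense eigensolvers

Polynomial and rational filters project a vector onto a principal subspace without computing a basis (Frostig et al., 2016; Jin and Sidford, 2019). Filter diagonalization and spectrum slicing (Wall and Neuhauser, 1995; Schofield et al., 2012) get orthogonality between well-separated eigenvalues for free, but must orthogonalize inside each cluster.

For arbitrary spectra, the best published bounds we know for splitting or diagonalization are essentially $n^\omega$ (Demmel et al., 2007; Banks et al., 2023; Sobczyk et al., 2024). Here $\omega\le9/4$ is the matrix multiplication exponent (OpenAI, 2026). Peng and Vempala (2021) go below $n^\omega$ for sparse linear systems. Liu et al. (2025) compute eigenvectors in nearly linear space, with a larger polynomial running time.

### 1.2 Infeasible Methods

Gao et al. (2019) and Ablin et al. (2024) avoid factorizations, but form $X^\top X$ at every step. The work closest to ours in aim is the sketched landing method of Goyens, Mataigne and Absil (2026), which is tested on (1) with sparse $A$. It lowers the cost of an iteration by introducing variance, and no nearly linear bound on its total work is claimed. These methods handle general objectives, whereas ours is specific to spectral problems. Section 3.5 explains why some restriction is to be expected.

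## 2. Geometry of the Constraints and a Balanced Basis

Fix an interval $\mathcal I=(\alpha,\beta)\subset(-4,4)$, an integer $1\le p\le n$ and a budget $\Gamma\ge p$. Put $d(\lambda)=\min(\lambda-\alpha,\beta-\lambda)$. We look for $p$ orthonormal vectors in $\mathcal U(\mathcal I)$.

**Assumption 1.** *The interval $\mathcal I$ contains $p$ eigenvalues of $A$, counted with multiplicity and called marked, for which $\sum 1/d(\lambda)\le\Gamma$.*

The interval may contain any number of other eigenvalues.

Set $L=\lceil C_0\log(n\Gamma/\delta)\rceil$ for a large absolute constant $C_0$, and take $u\le e^{-L}$. We write $\mathrm{poly}$ for a fixed power of $nL\Gamma/\delta$. A quantity is *negligible* if it is at most $\mathrm{poly}\cdot e^{-cL}$ for an absolute $c>0$. These exponents do not depend on $C_0$, so $C_0$ can be chosen to make all negligible quantities below smaller than $(\delta/(n\Gamma))^{10}$. "With high probability" means outside an event of negligible probability.

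The starting point is simple. If $q_1,q_2,\dots$ is the Gram–Schmidt orthonormalization of $w_1,w_2,\dots$, then

$$
q\perp q_1,\dots,q_{k-1}\quad\Longleftrightarrow\quad q\perp w_1,\dots,w_{k-1}.\tag{3}
$$

The constraints on the left are dense. Those on the right are cheap to evaluate if the $w_i$ are filtered columns of a fast transform.

Two difficulties appear when only $r$ columns remain to be found. The matrix of the $w_i$ becomes ill-conditioned, so that enforcing (3) may take $\Gamma/r$ iterations. The filters must also resolve eigenvalues close to the boundary, which may take degree $\Gamma/r$. Paying both factors gives $\sum_r(\Gamma/r)^2\approx\Gamma^2$ products. We construct a basis for which only one of them is paid.

### 2.1 Filters and Random Blocks

Let $\sigma(t)=0$ for $t\le1$, $\sigma(t)=1$ for $t\ge2$, and $\sigma(t)=(1+e^{-L(2t-3)})^{-1}$ in between. Set $h_{-1}=0$ and, for integers $j\ge0$,

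$$
h_j(\lambda)=\sigma\big(2^j(\lambda-\alpha)\big)\,\sigma\big(2^j(\beta-\lambda)\big),\qquad \psi_j=\sin\big(\tfrac\pi2h_j\big)\cos\big(\tfrac\pi2h_{j-1}\big).
$$

For real $s\ge-1$, define $h_s$ by linear interpolation in $s$. Then $0\le h_s\le1$, and $h_s$ is nondecreasing in $s$. The function $\psi_l$ isolates *level $l$*, the eigenvalues at distance about $2^{-l}$ from the boundary.

**Lemma 2 (Filters).**

1. *$h_j=0$ where $d\le2^{-j}$, and $h_j=1$ where $d\ge2^{1-j}$.*
2. *If $s\le j-1$, then $\sum_{l=0}^j\psi_l^2=1$ wherever $h_s\neq0$.*
3. *$\psi_lh_s=0$ for $s\le l-2$, and $\psi_lh_s=\psi_l$ for $s\ge l+1$.*
4. *For $2^j\le\mathrm{poly}$, the matrices $h_j(A)$ and $\psi_j(A)$ can be applied to a unit vector with error $\mathrm{poly}\cdot e^{-L}$, using $\widetilde O(2^j)$ products and $\widetilde O(n2^j)$ operations.*

Our random matrices follow the design of Ailon and Chazelle (2009). Let $N\in[n,2n)$ be a power of two. Take the first $n$ rows of the $N\times N$ Walsh–Hadamard matrix with entries $\pm1$, and multiply each row by an independent random sign. The columns $v_1,\dots,v_N$ satisfy $\frac1N\sum_av_av_a^\top=I_n$.

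A *random block* $G\in\mathbb R^{n\times m}$ has columns of the form $L^{-3}\sum_{t=1}^{L^6}\xi_tv_{a_t}$, where all signs $\xi_t$ and indices $a_t$ are uniform and independent. Multiplying a vector by $G$ or $G^\top$ takes $\widetilde O(n+m)$ operations.

**Lemma 3 (Random blocks).** *Let $M$ be a fixed matrix with $n$ columns and at most $n$ rows, and let $m\le\mathrm{poly}$. With high probability:*

- *(a) $\|MGG^\top M^\top-mMM^\top\|_2\le\frac m2\|M\|_2^2+L^9\|M\|^2$.*
- *(b) If $m\ge L^{11}$, then $\big|\frac1m\|MG\|^2-\|M\|^2\big|\le\frac1{2L}\|M\|^2$.*
- *(c) If $\|M\|_2\le1$ and $\|M\|^2\ge mL^4/2$, then $G^\top M^\top MG\succeq(1-\frac1L)\|M\|^2I_m$.*

Part (b) lets us estimate the Frobenius norm of an operator from $L^{11}$ applications.

### 2.2 A Balanced Basis

For $1\le r\le p$, let $j(r)$ be the smallest integer $j\ge0$ with $2^{1-j}\Gamma\le r/L$. Since $r\le\Gamma$, we have $j(r)\geq1$, and minimality gives

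$$
2^{j(r)}<4L\Gamma/r.\tag{4}
$$

We build a matrix $W$ block by block, starting from the empty matrix. At each stage, $\Pi$ is the orthogonal projector onto its range and $p-r$ is its number of columns. While $r>L^{16}$:

1. Choose $s\in[-1,j(r)]$ such that
$$
(1-6/L)\,r\le\mu(s)\le r,\qquad\text{where }\mu(s)=\|(I-\Pi)h_s(A)\|^2.\tag{5}
$$
2. Draw a fresh random block $G$ with $m=\lfloor r/L^4\rfloor$ columns, and append $\sqrt r\,h_s(A)G$ to $W$.

Only $r$, $s$ and the random bits of each block are stored. Appendix A.5 shows how to find $s$ under Assumption 1.

**Proposition 4 (Balance).** *Suppose that (5) holds at each stage. There are at most $L^5/3$ blocks, and with high probability, after every stage,*

$$
\sigma_{\min}(W)\ge\frac r{L^8},\qquad\|\psi_l(A)W\|_2\le L^9\,\Gamma\,2^{-l}\quad\text{for all }l\ge0.\tag{6}
$$

Both bounds pass to any subset of the columns. The second says that level $l$, which costs about $2^l$ products to apply, has norm about $2^{-l}\Gamma$.

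The first bound is related to the embeddings of nearly minimal dimension of Chenakkod et al. (2024). Here the transform must stay fast while $r/p$ tends to zero. The proof follows an inverse trace as columns are added, an idea used by Spielman and Srivastava (2012).

## 3. A Family of Infeasible Algorithms, and their Complexity

### 3.1 Landing One Column

To enforce (3) we need $\Pi v=W(W^\top W)^{-1}W^\top v$. Let $B$ be the vertical stack of the matrices $B_l=\psi_l(A)W$ for $0\le l\le j(r)+1$. Lemma 2 gives $B^\top B=W^\top W$. With $\gamma=r^2/L^{16}$ and a given vector $z$, consider the penalty function

$$
F(y)=\tfrac12\|y\|^2+\tfrac1{2\gamma}\|B^\top y-z\|^2.
$$

At its minimizer $y_*$, the residual is $z-B^\top y_*=Tz$, where $T=\gamma(\gamma I+W^\top W)^{-1}$. By (6), $\|T\|_2\le1/2$, so each minimization halves the residual. Moreover,

$$
(W^\top W)^{-1}=\gamma^{-1}\textstyle\sum_{i\ge1}T^i.\tag{7}
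$$

The function $F$ is 1-strongly convex. In the block $y_l$ it is $\kappa_l$-smooth, with $\kappa_l=1+(L^{17}\Gamma2^{-l}/r)^2$. We minimize it by accelerated coordinate descent with the square-root sampling of Allen-Zhu et al. (2016) and Nesterov and Stich (2017).

Put $\theta=1/\sum_l\sqrt{\kappa_l}$ and start from $y=w=0$. At each step draw $l$ with probability $\theta\sqrt{\kappa_l}$ and set

$$
x=\frac{y+\theta w}{1+\theta},\qquad y^+=x-\frac{\nabla_lF(x)}{\kappa_l},\qquad w^+=(1-\theta)w+\theta x-\frac{\nabla_lF(x)}{\sqrt{\kappa_l}},\tag{8}
$$

where $\nabla_lF$ is block $l$ of the gradient, padded with zeros. Level $l$ is visited about $\Gamma2^{-l}/r$ times at cost $2^l$, so all levels cost the same. This allocation resembles variable-time amplitude amplification (Ambainis, 2012).

**Proposition 5 (Cost of a projection).** *Suppose that (6) holds at a stage with $r$ columns remaining. For any subset of the columns of $W$ and any $v$ with $\|v\|\le\mathrm{poly}$, the projection of $v$ onto their span can be computed with negligible error from $\widetilde O(\Gamma/r)$ products and $\widetilde O(n\Gamma/r)$ operations, with high probability.*

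### 3.2 The Base Algorithm

The algorithm $\mathrm{Frame}(\mathcal I,p,\Gamma)$ has four steps.

1. Build $W$ as in Section 2.2.
2. For each column $w_k$ of $W$, subtract its projection onto $w_1,\dots,w_{k-1}$ using Proposition 5, and normalize.
3. Form $Y=(I-\Pi)h_{j(1)}(A)G$ for a random block with $L^{26}$ columns. Append its $r$ leading left singular vectors, where $r\le L^{16}$ is the number of missing columns. Call the result $X$.
4. Estimate $\|X^\top X-I_p\|$ and $\|(I-h_{j(1)+1}(A))X\|$ by Lemma 3(b). Return $X$ if both estimates are at most $\delta/10$, and report failure otherwise.

It also reports failure on overflow, if a column of $X$ has norm above 2, or if it exceeds the cost bound below.

**Theorem 6.** *Frame uses $\widetilde O(\Gamma)$ products and $\widetilde O(n\Gamma)$ operations. With high probability, any matrix it returns is a $\delta$-frame in $\mathcal U(\mathcal I)$, and under Assumption 1 it returns one.*

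### 3.3 Principal Component Analysis

The global minimizers of (1) are the orthonormal bases of a leading eigenspace. The following algorithm needs no information on the gap or on the location of $\lambda_p$.

**Theorem 7 (High-accuracy PCA).** *Suppose $p<n$ and $\lambda_p>\lambda_{p+1}$. There is an algorithm that, given $p$, $\delta$ and access to $A$, does the following with probability at least $1-\delta$. It uses $\widetilde O(\Gamma_p)$ products and $\widetilde O(n\Gamma_p)$ operations, and returns a matrix within Frobenius distance $\delta$ of a global minimizer of (1).*

The next result holds for all spectra, including those with $\lambda_p=\lambda_{p+1}$.

**Theorem 8 (Gap-free PCA).** *Let $p\le n$ and $\varepsilon\in(0,1]$. With $\widetilde O(p/\varepsilon)$ products and $\widetilde O(np/\varepsilon)$ operations, one can compute a matrix that, with probability at least $0.9$, is within $\delta$ of some $Q\in\mathrm{St}(p,n)$ satisfying*

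$$
\mathcal U\big((\lambda_p+\varepsilon,\infty)\big)\subset\operatorname{range}Q\subset\mathcal U\big((\lambda_p-\varepsilon,\infty)\big).
$$

*Moreover, $Q$ is a global minimizer of (1) for a symmetric matrix $\tilde A$ with $\|\tilde A-A\|_2\le\varepsilon$.*

A gradient of $f$ takes $p$ products. The whole computation therefore costs as much as $\widetilde O(1/\varepsilon)$ steps of *unconstrained* gradient descent. The feasibility tolerance $\delta$ enters only through logarithms.

### 3.4 Spectral Splitting and Diagonalization

**Theorem 9.** *Let $\mathcal C\subset[-2,2]$ be a finite nonempty set of cuts containing no eigenvalue, and put $\Gamma_{\mathcal C}=\sum_{i=1}^n1/\operatorname{dist}(\lambda_i,\mathcal C)$. With probability at least $1-\delta$, one can compute a matrix within $\delta$ of an orthogonal $Q$ such that $Q^\top AQ$ is block diagonal, with one block for the eigenvalues in each component of $\mathbb R\setminus\mathcal C$. This takes $\widetilde O(\Gamma_{\mathcal C})$ products and $\widetilde O(n\Gamma_{\mathcal C})$ operations, up to powers of $\log(2|\mathcal C|)$.*

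*In particular, for every $A$, each of the following holds with probability at least $0.96-\delta$.*

1. *Splitting at a uniformly random point of $[-1,1]$ takes $\widetilde O(n)$ products and $\widetilde O(n^2)$ operations.*
2. *For $\varepsilon\in(0,1]$, one obtains such a $Q$ and a diagonal $\Lambda$ with $\|A-Q\Lambda Q^\top\|_2\le\varepsilon$ from $\widetilde O(n/\varepsilon)$ products and $\widetilde O(n^2/\varepsilon)$ operations.*

### 3.5 Computational Cost

**Time.** Suppose $t_A=\widetilde O(n)$. Theorem 9(1) then matches the size of the output up to logarithms. So do Theorems 8 and 9(2) for fixed $\varepsilon$. For $p$ proportional to $n$, these complete computations are asymptotically cheaper than one classical retraction or landing step.

**Memory and parallelism.** Steps 1–3 of Frame need $\widetilde O(n+\Gamma)$ words of working memory if columns are written out as they are produced. In step 2 no column uses another computed column. Processors that share the $\widetilde O(n)$-bit description of $W$ can thus produce mutually orthogonal vectors without communicating.

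**General objectives.** Maximizing $\langle M,X\rangle$ over $\mathrm{St}(p,2p)$ with $M=\binom{I}{tC}$ gives a matrix whose top block is

$$
(I+t^2C^\top C)^{-1/2}=I-\tfrac{t^2}2C^\top C+O(t^4\|C\|_2^4).
$$

A high-accuracy $\widetilde O(np)$ algorithm for all linear objectives would therefore compute Gram matrices, and hence matrix products, in nearly quadratic time.

**Limitations.** The logarithmic factors have large exponents, which we have not optimized, and we claim no practical speed-up. When products with $A$ dominate the cost, the square-root gap dependence of Krylov methods can be preferable.

## Conclusion

For PCA, the $np^2$ cost shared by retraction and landing steps is not intrinsic. The dense constraints can be replaced by equivalent ones with a fast Jacobian, and a stochastic infeasible iteration can enforce them while rarely touching the eigenvalues near the cut. This gives nearly output-size algorithms with no gap assumption. It remains open whether the factor $1/\varepsilon$ in Theorem 9(2) can be made logarithmic.

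## Appendix A. Proofs

We use three published tools.

**(T1) Convex concentration** (Ledoux; see Tropp, 2011a, Proposition 2.1). If $\phi$ is convex and $K$-Lipschitz and $\xi$ is a vector of independent uniform signs, then $\mathbb P(\phi(\xi)\ge\mathbb E\phi(\xi)+Kt)\le e^{-t^2/8}$.

**(T2) Matrix Freedman** (Tropp, 2011b, Theorem 1.2). Let $S_t$ be a martingale of symmetric $k\times k$ matrices with $S_0=0$. Suppose its increments satisfy $\|\Delta_t\|_2\le R$ and $\|\sum_t\mathbb E_{t-1}\Delta_t^2\|_2\le V$ almost surely. Then

$$
\mathbb P\big(\max_t\|S_t\|_2\ge x\big)\le2k\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big).
$$

**(T3) Chebyshev interpolation** (Trefethen, 2013, Theorem 8.2). If $\phi$ is analytic and bounded by $K$ in the Bernstein ellipse of parameter $\rho>1$, its Chebyshev interpolant of degree $D$ has error at most $4K\rho^{-D}/(\rho-1)$ on $[-1,1]$.

Throughout, $W$ and $\Pi$ denote the exact matrices defined by the functions $h_s$. Computed quantities are compared with these.

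### A.1 Proof of Lemma 2

Part 1 follows from the definition of $\sigma$. It implies that $h_j=1$ wherever $h_{j-1}>0$. Considering the cases $h_{l-1}=0$ and $h_l=1$ gives

$$
\psi_l^2=\sin^2(\tfrac\pi2h_l)-\sin^2(\tfrac\pi2h_{l-1}),
$$

and part 2 follows by telescoping.

If $s\le l-2$ and $h_s>0$, then $h_{l-1}=1$, so $\psi_l=0$. If $\psi_l\ne0$, then $h_l>0$, so $h_s=1$ for all $s\ge l+1$. This is part 3.

For part 4, replace $\sigma$ by its logistic formula on the whole line. This changes $h_j$ and $\psi_j$ by $O(e^{-L})$. When $|\operatorname{Im}t|\le1/(2L)$, the number $e^{-L(2t-3)}$ has positive real part, so the logistic function has modulus at most 1. The modified filters are thus analytic and bounded by an absolute constant for $|\operatorname{Im}\lambda|\le2^{-j}/(2L)$. This strip contains the ellipse of parameter $1+2^{-j}/(2L)$. By (T3), degree $O(L^22^j)$ gives error $e^{-L}$.

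The coefficients are computed by a fast Fourier transform, and the polynomial is applied by the Chebyshev recurrence. An error made in this recurrence is multiplied, $k$ steps later, by the Chebyshev polynomial of the second kind $U_k(A)$, whose norm is at most $k+1$. The total error is $\mathrm{poly}\cdot e^{-L}$. ∎

### A.2 Proof of Lemma 3

Let $\mu=\|M\|^2>0$. As a function of the row signs, $\|Mv_a\|$ is convex and $\|M\|_2$-Lipschitz, and its second moment is $\mu$. By (T1), with high probability $\|Mv_a\|^2\le16L\mu$ for all $a$. Fix such signs. The columns $g$ of $G$ are then independent and satisfy

$$
\mathbb E\,gg^\top=I,\qquad\|Mg\|^2\le R:=16L^7\mu.
$$

**(a)** Apply (T2) to the sum of the matrices $Mgg^\top M^\top-MM^\top$, with $V=Rm\|M\|_2^2$ and $x=\frac m2\|M\|_2^2+L^9\mu$. Since $V\le2Rx$, the exponent is at least $x/(5R)\ge L^2/80$.

**(b)** Apply (T2) to the scalars $\|Mg\|^2-\mu$, with $V=Rm\mu$ and $x=m\mu/(2L)$. The exponent is at least $m/(192L^9)\ge L^2/192$.

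**(c)** Reveal the $mL^6$ terms of $G$ one at a time, and let $Z_t$ be the corresponding partial sum of $MG$. A step adds $L^{-3}\xi\,ye^\top$, where $y=Mv_a$ and $e\in\mathbb R^m$ is the coordinate vector of the current column. We have $\mathbb E\,yy^\top\preceq I$, $\mathbb E\|y\|^2=\mu$ and $\|y\|^2\le16L\mu$.

The process $S_t=Z_t^\top Z_t-L^{-6}\mu\sum_{t'\le t}e_{t'}e_{t'}^\top$ is a martingale with increments

$$
\Delta_t=L^{-3}\xi\,(we^\top+ew^\top)+L^{-6}(\|y\|^2-\mu)\,ee^\top,\qquad w=Z_{t-1}^\top y.
$$

Stop it when $\|S_t\|_2$ first reaches $\mu/L$. Up to that time $\|Z_{t-1}\|_2^2\le2\mu$. Hence $\|\Delta_t\|_2\le12\mu L^{-5/2}$, $\mathbb E\,ww^\top\preceq2\mu I$ and $\mathbb E\|w\|^2\le2\mu m$.

The cross terms in $\Delta_t^2$ have mean zero because of $\xi$, and $(we^\top+ew^\top)^2\preceq2ww^\top+2\|w\|^2ee^\top$. Therefore

$$
\mathbb E_{t-1}\Delta_t^2\preceq L^{-6}\big(4\mu I+4\mu m\,ee^\top\big)+16\mu^2L^{-11}ee^\top.
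$$

Summing over all steps and using $m\le2\mu/L^4$, we can take

$$
V=8\mu m+16\mu^2L^{-5}\le17\mu^2L^{-4}.
$$

By (T2), the process is stopped with probability at most $2m\exp(-\Omega(L^{3/2}))$. Otherwise its final value $G^\top M^\top MG-\mu I$ has spectral norm at most $\mu/L$. ∎

### A.3 Proof of Proposition 4

Consider one stage, and put $q=m/r$ and $r'=(1-q)r$. Since $q\le\log(r/r')$, the sum of $q$ over all stages is at most $\log p\le L/9$. Each $q$ is at least $1/(2L^4)$, so there are at most $L^5/3$ stages.

Every matrix $M$ to which we apply Lemma 3 is determined before $G$ is drawn. A union bound covers all stages and the $O(L)$ levels that can be nonzero.

**The smallest singular value.** Inductively, $W$ has full column rank. Let

$$
a=\|(W^\top W)^{-1}\|_2,\qquad b=\operatorname{tr}(W^\top W)^{-1},
$$

with $a=b=0$ initially. Put $C=W^+h_s(A)G$ and $Z=(I-\Pi)h_s(A)G$. By (5) and Lemma 3(c),

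$$
Z^\top Z\succeq(1-7/L)\,r\,I.
$$

The new matrix is

$$
W'=[W,\ Z]\begin{pmatrix}I&\sqrt r\,C\\0&\sqrt r\,I\end{pmatrix},
$$

and $W^\top Z=0$. So $W'$ has full column rank, and

$$
(W'^\top W')^{-1}=\begin{pmatrix}(W^\top W)^{-1}&0\\0&0\end{pmatrix}+E(Z^\top Z)^{-1}E^\top,\qquad E=\begin{pmatrix}-C\\r^{-1/2}I\end{pmatrix}.
$$

The matrix $M=W^+h_s(A)$ has $\|M\|_2^2\le a$ and $\|M\|^2\le b$, and $m\ge L^{12}$. Lemma 3(a) and (b) give

$$
\|C\|_2^2\le\tfrac32ma+L^9b,\qquad\|C\|^2\le(1+1/L)\,mb.
$$

Taking the trace and the spectral norm in the block formula, we get

$$
b'\le b+q\Big(\big(1+\tfrac9L\big)b+\tfrac2r\Big),\qquad a'\le(1+2q)\,a+\frac{2L^9rb+2}{r^2}.
$$

Multiplying the first inequality by $r'$ gives $r'b'\le(1+9q/L)\,rb+2q$. Since $\sum q\le L/9$, we obtain $rb\le2eL/9\le L$ at all stages.

Multiply the second inequality by $r'^2$ and use $(1-q)^2(1+2q)\le1$. This gives $r'^2a'\le r^2a+3L^{10}$. Hence $r^2a\le L^{15}$ at all stages, which proves the first bound in (6).

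**The levels.** Fix $l$ and put $R_l=8L\Gamma2^{-l}$. By Lemma 2(3), a block contributes to $\psi_l(A)W$ only if $s>l-2$. In that case $j(r)\ge l-1$, and (4) gives $r<R_l$.

Fewer than $R_l$ columns are appended once $r<R_l$. Thus $\psi_l(A)W$, and with it $\Pi\psi_l(A)$, has rank at most $R_l$ at every stage.

For a contributing block, let $M=\psi_l(A)h_s(A)$. Its factors are commuting contractions, so (5) gives

$$
\|M\|^2=\|\Pi M\|^2+\|(I-\Pi)M\|^2\le R_l+\mu(s)\le2R_l.
$$

By Lemma 3(a),

$$
\|\sqrt r\,MG\|_2^2\le r\big(\tfrac32m+2L^9R_l\big)\le3L^9R_l^2.
$$

Summing over the blocks yields $\|\psi_l(A)W\|_2^2\le L^{14}R_l^2$, which proves the second bound. ∎

### A.4 Proof of Proposition 5

Replace $W$ by the chosen columns. Then (6) still holds, and all its filters have $s\le j(r)$.

**Convergence.** Let $\mathcal E=F(y)-F(y_*)+\frac12\|w-y_*\|^2$ and $\bar w=(1-\theta)w+\theta x$. Put $D=\frac\theta2\sum_l\kappa_l^{-1/2}\|\nabla_lF(x)\|^2$. Block smoothness and expansion of the square give

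$$
\mathbb E F(y^+)\le F(x)-D,
$$

$$
\tfrac12\mathbb E\|w^+-y_*\|^2=\tfrac12\|\bar w-y_*\|^2-\theta\langle\nabla F(x),\bar w-y_*\rangle+D.
$$

The definition of $x$ gives $\theta(\bar w-y_*)=\theta(x-y_*)+(1-\theta)(x-y)$. By strong convexity,

$$
-\theta\langle\nabla F(x),\bar w-y_*\rangle\le\theta\big(F(y_*)-F(x)-\tfrac12\|x-y_*\|^2\big)+(1-\theta)\big(F(y)-F(x)\big).
$$

Also $\|\bar w-y_*\|^2\le(1-\theta)\|w-y_*\|^2+\theta\|x-y_*\|^2$. Adding these relations gives $\mathbb E\,\mathcal E^+\le(1-\theta)\mathcal E$. We run $\lceil4L/\theta\rceil$ steps.

**Cost.** We store $B^\top y$ and $B^\top w$ and update them by the recurrences (8). A step then needs one application each of $B_l$ and $B_l^\top$, and $\widetilde O(n)$ further operations.

By Lemma 2(3), each $h_s$ inside $B_l$ can be replaced by $h_{\min(s,l+1)}$. These applications therefore take $\widetilde O(2^l)$ products and $\widetilde O(n2^l)$ operations. By Chernoff's inequality, level $l$ is drawn $O(L\sqrt{\kappa_l})$ times with high probability. By (4),

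$$
\sum_{l\le j(r)+1}2^l\sqrt{\kappa_l}\le\sum_{l\le j(r)+1}\big(2^l+L^{17}\Gamma/r\big)=\widetilde O(\Gamma/r).
$$

**Rounding.** Let $\|z\|\le\mathrm{poly}$. As long as the iterates have norm at most $e^{L/4}$, each step commits an error of at most $\mathrm{poly}\cdot e^{-3L/4}$. This includes the effect of the stored vectors: their discrepancies evolve by convex combinations plus fresh errors, over polynomially many steps.

Since $F$ is quadratic, $\sqrt{\mathcal E}$ is a norm of $(y-y_*,w-y_*)$, equivalent to the Euclidean norm up to polynomial factors. Consider the process in which errors are switched off once an iterate exceeds $e^{L/4}$. Minkowski's inequality gives

$$
(\mathbb E\,\mathcal E_t)^{1/2}\le(1-\theta)^{t/2}\mathcal E_0^{1/2}+\mathrm{poly}\cdot e^{-3L/4}.
$$

By Markov's inequality and a union bound, with high probability no iterate exceeds $e^{L/4}$ and the final error is negligible. This computes $Tz$.

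Finally, truncate (7) after $L$ terms. Errors accumulate only polynomially because $T$ is a contraction. The outer applications of $W$ and $W^\top$ take $\widetilde O(2^{j(r)})=\widetilde O(\Gamma/r)$ products, and $\|W\|_2$ and $1/\gamma$ are at most $\mathrm{poly}$. ∎

### A.5 Proof of Theorem 6

Suppose first that Assumption 1 holds.

**Step 1.** By induction, Propositions 4 and 5 apply to the current $W$. We show how to find $s$.

At most $2^{1-j(r)}\Gamma\le r/L$ marked eigenvalues have $d(\lambda)<2^{1-j(r)}$. Hence $\|h_{j(r)}(A)\|^2\ge p-r/L$. Since $\Pi$ has rank $p-r$,

$$
\mu(j(r))\ge(1-1/L)\,r,\qquad\mu(-1)=0.
$$

The function $\mu$ is $2n$-Lipschitz. By Lemma 3(b) and Proposition 5, we can estimate it with relative error $1/(2L)$, up to a negligible term.

Bisect $[-1,j(r)]$ with fresh estimates, and accept $s$ when the estimate lies in $[(1-5/L)r,(1-2/L)r]$. An accepted $s$ satisfies (5). A smaller estimate implies $\mu(s)\le(1-4/L)r$, and we move the lower end to $s$. A larger one implies $\mu(s)\ge(1-3/L)r$, and we move the upper end.

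The values of $\mu$ at the two ends always differ by at least $r/L$, so the Lipschitz bound forces acceptance within $O(L)$ steps. All stages together use $\widetilde O(\Gamma)$ products.

**Step 2.** Let $r$ be the number of columns remaining after the block that contains $w_k$. Then $r\ge(p-k+1)/2$. By Proposition 5, column $k$ costs $\widetilde O(\Gamma/(p-k+1))$ products, and these costs sum to $\widetilde O(\Gamma)$.

The vector being normalized has norm at least $r/L^8$ by (6). So each computed column is negligibly close to the exact Gram–Schmidt vector.

**Step 3.** Every marked eigenvalue has $d\ge1/\Gamma$, so $h_{j(1)}=1$ on all of them. The span of the marked eigenvectors has dimension $p$. It therefore contains $r$ orthonormal vectors orthogonal to $W$, which we collect in a matrix $U$.

Then $U^\top Y=U^\top G$. Since $m=L^{26}\ge4L^9r$, Lemma 3(a) gives $\sigma_r(Y)^2\ge m/4$.

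Diagonalize the $m\times m$ matrix $Y^\top Y$ to negligible error, for example by Jacobi's method. This gives $K\in\mathbb R^{m\times r}$ with $\|K\|_2\le1$ such that $YK$ is orthonormal up to negligible error. The dense work is $\widetilde O(n)$, and the exact columns of $YK$ are orthogonal to $W$.

**Step 4.** The exact columns of $W$ and $Y$ are fixed by $h_{j(1)+1}(A)$. Both tested norms are therefore negligible, and $X$ is returned. In each step, the number of operations is $\widetilde O(n\Gamma)$.

**Soundness.** Now drop Assumption 1. The cost bound holds by the stopping rule. If $X$ passes the test, then with high probability both tested norms are at most $\delta/4$.

Let $P$ be the orthogonal projector onto $\mathcal U(\mathcal I)$. The filter vanishes outside $\mathcal I$, so $\|X-PX\|\le\delta/4$, and

$$
\|(PX)^\top PX-I_p\|\le\delta/4+\delta^2/16\le\delta/2.
$$

The polar factor of $PX$ has its range in $\mathcal U(\mathcal I)$ and is within $\delta/2$ of $PX$. Hence $X$ is a $\delta$-frame in $\mathcal U(\mathcal I)$. ∎

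### A.6 Proof of Theorem 7

For $\mathcal I=(\tau,4)$ with $\tau\ge-2$, every eigenvalue has $d(\lambda)=\lambda-\tau$.

For $\Gamma=p,2p,4p,\dots$, set $t=1/(8\Gamma)$ and consider $\mathrm{Frame}((\tau,4),p,\Gamma)$ on the grid $t\mathbb Z\cap[-2,1]$. It succeeds at $\tau=-2$ and fails at $\tau=1$. Bisection finds a $\tau$ at which it returned a matrix $X$ and such that it failed at $\tau+t$. In particular $\lambda_p>\tau$.

Let $\chi(\lambda)=\sigma(2+(\lambda-\tau)/t)$. This filter equals 1 above $\tau$ and 0 below $\tau-t$. As in A.1, it costs $\widetilde O(\Gamma)$ products. Estimate $\|(I-XX^\top)\chi(A)\|^2$ by Lemma 3(b), and stop if the estimate is below $1/2$.

If $\lambda_{p+1}>\tau$, then $\mathcal U((\tau,4))$ contains a unit vector orthogonal to $X$, and this squared norm is at least 1. So stopping implies that $\mathcal U((\tau,4))$ is the leading $p$-dimensional eigenspace, and $X$ is as required.

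Now suppose $\Gamma\ge2\Gamma_p$, and let $c=(\lambda_p+\lambda_{p+1})/2$. For $i\le p$ we have $\lambda_i-c\ge(\lambda_i-\lambda_{p+1})/2$. Every threshold up to $c$ thus satisfies Assumption 1, which forces $\tau+t>c$.

Since $\lambda_p-\lambda_{p+1}\ge1/\Gamma_p\ge16t$, we get $\tau-t>\lambda_{p+1}$. So $\chi(A)$ is the projector onto the leading eigenspace. The squared norm is then at most $(3\delta)^2$, and the algorithm stops.

As $\Gamma_p\ge p/2$, the last budget is at most $4\Gamma_p$. The costs form a geometric sum, and the failure probabilities sum to less than $\delta$. ∎

### A.7 Proof of Theorem 8

We first record a bound for random cuts. Let $\zeta$ be uniform in an interval of length $\eta$, and fix $k$ real numbers $x_i$. With probability at least $0.96$,

$$
\sum_{i=1}^k\frac1{\operatorname{dist}(x_i,\zeta+\eta\mathbb Z)}\le\frac{100\,k\log(50k)}\eta.\tag{9}
$$

Indeed, each distance is uniform on $[0,\eta/2]$, so with probability at least $0.98$ all of them exceed $\eta/(100k)$. Restricted to that range, each reciprocal has expectation $(2/\eta)\log(50k)$. Markov's inequality gives (9).

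Put $\eta=\varepsilon/3$ and $\Gamma=200\,p\log(50p)/\eta$. Bisection on the grid $-2+\eta\mathbb Z$, as in A.6, finds a threshold $\tau$ at which Frame succeeds with $p$ columns while it fails at $\tau+\eta$. If $\lambda_p\ge\tau+2\eta$, Assumption 1 would hold at $\tau+\eta$. Therefore

$$
\tau<\lambda_p<\tau+2\eta.
$$

Draw $\zeta$ uniformly from $[\tau+2\eta,\tau+3\eta]$, and suppose that (9) holds for $\lambda_1,\dots,\lambda_p$. Let $p'<p$ be the number of eigenvalues above $\zeta$.

For $k\le p$, the call $\mathrm{Frame}((\zeta,4),k,\Gamma)$ succeeds exactly when $k\le p'$. Bisection on $k$ finds $p'$ and a frame for the whole of $\mathcal U((\zeta,4))$.

Next call $\mathrm{Frame}((\tau-\eta,\zeta),p-p',\Gamma)$. Mark $\lambda_{p'+1},\dots,\lambda_p$. Each has $1/d(\lambda)\le1/\eta+1/|\lambda-\zeta|$, so Assumption 1 holds.

Run all calls with accuracy $\delta/2$ and concatenate the two frames. They lie in orthogonal subspaces. The stated inclusions follow from $\zeta<\lambda_p+\varepsilon$ and $\tau-\eta>\lambda_p-\varepsilon$.

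Finally, define $\tilde A$ by replacing each eigenvalue in $(\tau-\eta,\zeta)$ by $\lambda_p$. Then $\|\tilde A-A\|_2\le\varepsilon$, and $Q$ spans a leading eigenspace of $\tilde A$. ∎

### A.8 Proof of Theorem 9

Split $(-4,4)$ recursively at the points of $\mathcal C$, in a binary tree of depth $O(\log(2|\mathcal C|))$. We maintain the exact number $k$ of eigenvalues in each node, starting with $k=n$, and discard empty nodes. All calls use accuracy $\delta/(n|\mathcal C|)$.

At a node $\mathcal I$, try the budgets $\Gamma=k,2k,4k,\dots$. For each child, bisect on the number of columns in $\{0,\dots,k\}$ and keep the largest frame returned. Stop when the two sizes add up to $k$. Neither size can exceed the dimension of the corresponding subspace, so at that point both frames are complete.

Let $S(\mathcal I)=\sum_{\lambda_i\in\mathcal I}1/\operatorname{dist}(\lambda_i,\mathcal C)$. These distances are at most 3, so $k\le3S(\mathcal I)$, and $d(\lambda_i)\ge\operatorname{dist}(\lambda_i,\mathcal C)$ in both children. Once $\Gamma\ge S(\mathcal I)$, Assumption 1 holds in each child for every size up to its dimension, and the search stops.

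The node thus costs $\widetilde O(S(\mathcal I))$ products and $\widetilde O(nS(\mathcal I))$ operations. At each depth the numbers $S(\mathcal I)$ sum to at most $\Gamma_{\mathcal C}$. Concatenating the frames of the at most $n$ nonempty leaves and taking a union bound proves the first claim.

For part 1, apply (9) with $k=n$ and $\eta=2$. For part 2, take $\mathcal C=(\zeta+\varepsilon\mathbb Z)\cap[-2,2]$ with $\zeta$ uniform in $[0,\varepsilon]$, and apply (9) with $\eta=\varepsilon$. Assign to each column the midpoint of its cell as the entry of $\Lambda$. Then $Q^\top AQ-\Lambda$ is block diagonal, and each block has spectral norm at most $\varepsilon/2$. ∎
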